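# Beachcombing on Arbitrary Networks: Walking and Searching with Scattered and Faulty Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a known undirected network and $n$ robots placed at arbitrary vertices. Robot $i$ has a walking speed $w_i$ and a smaller searching speed $s_i$. Up to $f$ robots may be faulty, so every point of a given set of edges must be searched by $f+1$ different robots. We want to finish as early as possible.

We give a deterministic polynomial-time algorithm with approximation ratio
$$O\big((f+1)\log^2(2\rho)\big),\qquad \rho=\frac{\max_i w_i/s_i}{\min_i w_i/s_i}.$$
The ratio does not depend on the network, the number of robots or their positions, and it depends on the speeds only through $\rho$. The same bound holds for the competitive ratio when the region to be searched is an unknown member of a known increasing sequence. If all robots start together and the whole network is to be searched, we obtain ratio $40$ for all speeds and all $f$.

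**Key words and phrases.** Approximation, Beachcombers' Problem, Faults, Mobile Robots, Networks, Online, Searching, Speed.

## 1 Introduction

A robot that inspects a pipeline or a road moves slowly, and it moves faster when it only has to reach its next piece of work. Czyzowicz, Gąsieniec, Georgiou, Kranakis and MacQuarrie [1] called the resulting scheduling question the *Beachcombers' Problem*. They solved it for reliable robots starting at one end of a segment, and left three directions open: other domains, different initial positions, and faulty robots. We treat all three at once.

On a segment, the walking speeds determine the order of the robots. On a network there is no such order. One robot may suit a small region that needs much searching, and another may suit many small targets that lie far apart. Replacing the two speeds of each robot by one can lose a factor of order $\rho$. Faults add a second difficulty: extra time lets a robot do more work, but it does not let the robot count twice at the same point.

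### 1.1 Preliminaries

A *network* is a connected undirected graph $G$ whose edges are segments of positive rational length. We write $d$ for the distance in $G$, and $|Y|$ for the total length of an edge set or subgraph $Y$.

Robot $i$ starts at a vertex $o_i$ and has rational speeds $0<s_i<w_i$. A *schedule* gives each robot a finite sequence of moves. In a move the robot either walks along part of an edge at speed at most $w_i$, or searches it at speed at most $s_i$. Robots may turn and pass one another freely. A *trip* of robot $i$ is a sequence of moves from $o_i$ back to $o_i$.

Faulty robots miss what they search, and their identities are unknown. Throughout, $k=f+1\le n$.

**Definition 1 (Network Beachcombers' Problem).** Given $G$, the robots, $f$, and a nonempty set $E_0$ of *target* edges, find a schedule in which every point of $E_0$ is searched by at least $k$ different robots. Such a schedule is *correct*. The infimum of the finishing times of correct schedules is $T_{\rm opt}$.

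Each robot searches a finite union of closed segments, so finitely many points may be ignored when checking correctness.

**Definition 2 (Online Network Beachcombers' Problem).** Given $G$, the robots, $f$, and nonempty edge sets $E_1\subseteq\dots\subseteq E_p$, find one schedule for all these target sets. It is *$\alpha$-competitive* if, for every $t$, it completes a correct search of $E_t$ by time $\alpha\,T_{\rm opt}(E_t)$.

The sets $E_t$ play the role of the initial segments of the semi-line in [1].

### 1.2 Related Work

The paper [1] gives an optimal offline schedule and a 2-competitive online schedule for a segment. Several starting points on a segment are studied in [2]. Bampas, Czyzowicz, Ilcinkas and Klasing [3] prove that the online schedule of [1] is optimal. They also show that the offline problem is NP-hard on a cycle, and give approximation algorithms for cycles and segments. With faults and prescribed starting positions, visiting the nodes of a line is strongly NP-hard even for identical one-speed robots [4].

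The closest approximation results concern reliable vehicles with one speed each. For equal speeds, constant ratios are known for one depot [5] and for many depots [6]. Gørtz, Molinaro, Nagarajan and Ravi [7] obtain a constant ratio for unequal speeds and one depot, and Li [8] improves it to 6. The set-cover method described in [7] applies more widely, but its ratio is logarithmic in the number of sites. Routing with separate servicing and travelling modes is also studied in robotics [9].

The case $f=0$, $\rho=1$ of our problem is essentially multi-depot routing with one speed per vehicle. Our subject is the two features this case lacks: independent walking and searching speeds, and faults.

We use several known ideas:

- tour splitting [5,6] and the rounding of fractional assignments [10];
- Ryser's greedy rule for $0$–$1$ matrices [11];
- *autarkies* [12], which are partial solutions that satisfy every constraint they touch;
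- distance layers [7] and the wrap-around rule [13], in Section 5.

We also use one algorithm as a black box.

**Orienteering (Blum et al. [14]).** Given a weighted undirected graph, a root, nonnegative vertex prizes and a length budget, one can find in polynomial time a walk from the root that respects the budget and collects at least $1/5$ of the largest possible prize.

The ratio in [14] is 4. We use 5 to allow for rounding the prizes.

### 1.3 Outline and Results of the Paper

Section 2 presents Algorithm `Rake` and proves the ratio $O((f+1)\log^2(2\rho))$ (Theorem 1). In each round the algorithm selects some robots and gives each a short trip. Afterwards, either these robots are never needed again, or a bound on the useful searching they could still do has been halved.

Section 3 supplies the main tool, Procedure `Sweep`. It takes a team that is strong enough on average, and finds a subteam that can settle everything within its own reach, with distinct searchers at every point.

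Section 4 treats the online problem on a known network (Theorem 2). Section 5 gives ratio 40 for searching a whole network from a common start (Theorem 3). One geometric lemma is proved in the Appendix.

## 2 Searching a Known Network

Fix a time bound $T$. Call it *feasible* if some correct schedule finishes by time $T$. We will either build a schedule or conclude that $T$ is infeasible.

The *level* $\ell_i$ of robot $i$ is the least integer with $W_i:=16^{\ell_i}\ge 2w_iT$. We write $W(Z)=\sum_{i\in Z}W_i$. The *rate* $\lambda_i$ is initially the least power of two with $\lambda_iW_i\ge s_iT$, where negative exponents are allowed. Rates only decrease, so at all times
$$W_i<32\,w_iT,\qquad \lambda_iW_i<2s_iT. \tag{1}$$

Let $\lambda_{\min}$ be the least initial rate. Let $D$ be the number of powers of two from $\lambda_{\min}$ to the largest initial rate. The initial rates differ by a factor less than $32\rho$, so $D\le 6+\log_2\rho$.

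### 2.1 Properties of Feasible Schedules

We first subdivide the network so that we can reason about whole edges.

**Lemma 1.** In polynomial time the edges can be subdivided so that, for every robot $i$:

- (a) every edge with a vertex within distance $8W_i$ of $o_i$ has length at most $W_i$;
- (b) in any schedule finishing by time $T$, the vertex $o_i$ and the edges whose interior $i$ enters form a connected subgraph $P_i$ with $|P_i|\le W_i$.

*Proof.* Let $m$ be the original number of edges, $\varepsilon=1/(10m)$ and $a=T\min_i w_i$. Cut every edge at its midpoint. Cut each half at distances $a((1+\varepsilon)^j-1)$, $j\ge1$, from its original endpoint. This makes polynomially many edges.

Every $o_i$ is an original vertex. Hence a new edge containing a point $x$ has length at most $\varepsilon(a+d(x,o_i))$, which gives (a).

For (b), the edges visited entirely have total length at most $w_iT$. Each original edge contains at most two new edges that are visited only partly, and each of these has length at most $2\varepsilon w_iT$. Thus $|P_i|\le 2w_iT\le W_i$. ∎

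From now on $G$ is the subdivided network. The *range* $N_i$ is the set of edges with a vertex within distance $W_i$ of $o_i$. It contains all edges of $P_i$.

The algorithm accumulates trips. With respect to the trips chosen so far:

- an edge is *complete* if each of its points is searched by $k$ different robots;
- an edge is *settled for $i$* if it is complete or robot $i$ searches all of it;
- $X_i$ is the set of target edges in $N_i$ that are not settled for $i$;
- robot $i$ is *live* if $X_i\neq\emptyset$.

The sets $X_i$ only shrink. We write $X(Z)=\bigcup_{i\in Z}X_i$.

If $T$ is feasible, fix a correct schedule finishing by time $T$, and call it the *reference schedule*. Let $P_i$ be its subgraphs from Lemma 1, and let $q_i(e)$ be the length of the part of $e$ that $i$ searches in it.

An incomplete target edge $e$ has been searched entirely by fewer than $k$ robots. So each interior point of $e$ has a reference searcher for which $e$ is not settled. Therefore
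$$\sum_{i:\,e\in X_i}q_i(e)\ \ge\ |e|. \tag{2}$$
The algorithm will maintain the following inequality, which holds initially:
$$\sum_{e\in X_i}q_i(e)\ \le\ \lambda_iW_i\qquad\text{for every }i. \tag{3}$$

For an integer $\ell$, join two live robots of level at most $\ell$ whenever their sets $X_i$ share an edge. The connected components are the *$\ell$-groups*. Over all $\ell$ there are at most $n^2$ different groups.

For a group $Z$, let $\Gamma(Z)$ be the union of $X(Z)$ and a 2-approximate Steiner tree connecting the vertices of $X(Z)$ and the vertices $o_i$, $i\in Z$. Call $Z$ *good* if
$$|X(Z)|\le\sum_{i\in Z}\lambda_iW_i\qquad\text{and}\qquad|\Gamma(Z)|\le 15\,W(Z).$$
Goodness can be tested without knowing the reference schedule.

**Lemma 2.** If $T$ is feasible, (3) holds and some robot is live, then some group is good.

*Proof.* Call a group $Z$ *closed* if no robot $i\notin Z$ has an edge $e\in X_i\cap X(Z)$ with $q_i(e)>0$. For large $\ell$ all $\ell$-groups are closed. Choose a closed $\ell$-group $Z$ with $\ell$ as small as possible.

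Summing (2) over $X(Z)$ and applying (3) gives the first inequality. By (2), the union of the subgraphs $P_i$, $i\in Z$, contains $X(Z)$. Its length is at most $W(Z)$. We now connect this union cheaply.

For an integer $j\le\ell$, let $G_j$ be the graph on $Z$ that joins $i$ and $i'$ when $d(P_i,P_{i'})\le3\cdot16^j$. If two robots of level at most $j$ have a common edge in $X_i\cap X_{i'}$, then $d(o_i,o_{i'})\le 3\cdot16^j$ by Lemma 1(a). So every $j$-group inside $Z$ is connected in $G_j$. In particular, $G_\ell$ is connected.

Let $j<\ell$. A $j$-group $Z'\subseteq Z$ is not closed, so there are $i\in Z'$, $i'\notin Z'$ and $e\in X_i\cap X_{i'}$ with $q_{i'}(e)>0$. Robot $i'$ has level greater than $j$, since otherwise it would belong to $Z'$. It belongs to $Z$, since $Z$ is closed. It is adjacent to $i$ in $G_j$, since $e$ belongs to both $N_i$ and $P_{i'}$.

Thus every component of $G_j$ contains a robot of level greater than $j$. Let $n_{>j}$ be the number of such robots in $Z$. A minimum spanning tree on $Z$ with costs $d(P_i,P_{i'})$ then has fewer than $n_{>j}$ edges of cost above $3\cdot16^j$. Its cost is at most
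$$\sum_{j<\ell}3\cdot16^{j+1}n_{>j}=3\sum_{i\in Z}\sum_{j<\ell_i}16^{j+1}=\tfrac{16}{5}W(Z).$$
Hence some connected subgraph of length at most $5W(Z)$ contains $X(Z)$ and all $o_i$, $i\in Z$. It follows that $|\Gamma(Z)|\le 5W(Z)+10W(Z)$. ∎

### 2.2 The Schedule for the Network Beachcombers' Problem

The next lemma is proved in Section 3.

**Lemma 3 (Procedure `Sweep`).** Let $Z$ be a nonempty set of robots whose rates are at least $\lambda>0$. Let $\Gamma$ be a connected subgraph containing their starting vertices, and let $Y$ be a set of edges of $\Gamma$. Suppose that $\Lambda\ge1$ and
$$|\Gamma|+|Y|/\lambda\ \le\ \Lambda\,W(Z).$$
In polynomial time one can find a nonempty $A\subseteq Z$, and for each $i\in A$ a trip of duration $O(k\Lambda T)$, such that these trips make every edge of $Y\cap N_i$ settled for $i$, for every $i\in A$.

We use it to lower the rates of some robots.

**Lemma 4 (Procedure `Halve`).** Let $Z$ be a nonempty set of robots of the same rate $\lambda$, with $|X(Z)|\le D\lambda W(Z)$. In polynomial time one can find a nonempty $A\subseteq Z$, and for each $i\in A$ a trip of duration $O(kDT)$, after which the following holds. For every $i\in A$ and every connected subgraph $P\ni o_i$ with $|P|\le W_i$,
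$$|P\cap X_i|\le\lambda W_i/2 .$$

*Proof.* Keep a set $U$ of unclaimed edges, initially $X(Z)$. The robots of $Z$ take turns in order of non-increasing level.

In the turn of robot $i$, put a prize $|e|$ at the midpoint of each $e\in U$. Apply the orienteering algorithm with root $o_i$ and budget $2W_i$. Let $Q$ consist of $o_i$ and the edges that the resulting walk enters. The walk traverses at least half of each such edge, so $|Q|\le4W_i$. Every $P$ as in the statement can be traversed within the budget, so $|Q\cap U|\ge|P\cap U|/5$.

If $|Q\cap U|>\lambda W_i/10$, call $Q$ a *haul* of $i$. Robot $i$ claims the edges of $Q\cap U$, they leave $U$, and the step is repeated. Otherwise the turn ends, and at that moment
$$|P\cap U|\le\lambda W_i/2\quad\text{for every $P$ as in the statement.} \tag{4}$$

Link $i$ to an earlier robot $i'$ if a haul of $i'$ contains an edge of $N_i$. For a component $Z'$ of the link graph, let $Y'$ be the set of edges claimed by its robots. These sets are disjoint subsets of $X(Z)$. Hence some component satisfies $|Y'|\le D\lambda W(Z')$. Fix it.

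Its hauls have total length at most $40|Y'|/\lambda$. A link from $i$ to $i'$ can be realized by a path of length at most $W_i=\min(W_i,W_{i'})$ from $o_i$ to a haul of $i'$. Take a rooted spanning tree of links and charge each link to its child. The corresponding paths have total length at most $W(Z')$.

The hauls, these paths and the starting vertices form a connected subgraph $\Gamma'\supseteq Y'$ with
$$|\Gamma'|+|Y'|/\lambda\le(1+41D)\,W(Z').$$
Apply Lemma 3 to $Z'$, $\Gamma'$, $Y'$ and $\lambda$, and let $A$ be its output.

Let $i\in A$. An edge of $N_i$ claimed by the end of the turn of $i$ was claimed by $i$ or by a robot linked to $i$. It therefore lies in $Y'$ and is now settled for $i$. So the new $X_i$ is contained in the set $U$ of (4). ∎

> **Algorithm `Rake`$(T)$**
>
> 1. Compute the levels, the rates and the subdivision.
> 2. While some robot is live:
>    - (a) Find a good group $Z$. If there is none, reject.
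>    - (b) Put $Z_\lambda=\{i\in Z:\lambda_i=\lambda\}$, and choose $\lambda$ maximizing $\lambda W(Z_\lambda)$.
>    - (c) If $\lambda=\lambda_{\min}$, apply `Sweep` to $Z$, $\Gamma(Z)$, $X(Z)$ and $\lambda$.
>    - (d) Otherwise apply `Halve` to $Z_\lambda$, and halve the rates of the robots in its output $A$.
> 3. If some target edge is incomplete, reject. Otherwise every robot performs its trips one after another.

**Theorem 1.** The Network Beachcombers' Problem has a deterministic polynomial-time algorithm with approximation ratio $O((f+1)\log^2(2\rho))$. The hidden constant is absolute.

*Proof.* There are at most $D$ different rates. So for a good group, step 2(b) gives $|X(Z)|\le D\lambda W(Z_\lambda)$. Lemma 3 therefore applies in step 2(c) with $\Lambda=15+D$, and Lemma 4 applies in step 2(d).

Each round gives trips of duration $O(kDT)$ to a nonempty set $A$. In step 2(c) the robots of $A$ cease to be live. In step 2(d) their rates are halved and remain at least $\lambda_{\min}$. Hence a robot belongs to $A$ at most $D$ times. There are at most $nD$ rounds, and any schedule returned is correct and lasts $O(kD^2T)$.

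Suppose that $T$ is feasible. Lemma 4 with $P=P_i$ shows that halving a rate preserves (3). By Lemma 2, step 2(a) never rejects. When no robot is live, (2) shows that all target edges are complete. So `Rake` accepts $T$.

Finally, put $T_0=|E_0|/\sum_i s_i$. Then $T_0\le T_{\rm opt}\le 2|G|/\min_i s_i$. Run `Rake` for $T_0,2T_0,4T_0,\dots$ until it accepts. This takes polynomially many runs and ends with $T\le2T_{\rm opt}$. ∎

## 3 The Sweep Procedure

This section proves Lemma 3. We arrange the work on tapes, choose $A$ together with a fractional division of the tapes, and convert that division into trips.

### 3.1 Hubs and Tapes

We use a rooted forest whose leaves are the edges of $\Gamma$. Its internal nodes are *hubs*, and each robot of $Z$ gives rise to at most one.

The hub $h$ of robot $i$ has level $\ell_i$, centre $c(h)=o_i$, scale $W_h=W_i$ and weight $\omega(h)=16W_h$. A leaf $e$ has weight $\omega(e)=|e|$, and its centre is one of its endpoints. The *vertices of a node* are the endpoints of the edges at or below it.

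**Lemma 5.** In polynomial time one can build such a forest, with the children of each hub ordered, so that:

- (a) the children of a hub $h$ are edges or hubs of lower level, and all vertices of $h$ lie within $8W_h$ of $c(h)$;
- (b) for each $i\in Z$, every edge of $\Gamma$ in $N_i$ lies below a hub of level $\ell_i$;
- (c) if a hub with children $u_1,\dots,u_a$ is given the cost
$$\sum_{b\le a}\omega(u_b)+\sum_{b<a}d\big(c(u_b),c(u_{b+1})\big),$$
then the total cost of all hubs is $O(|\Gamma|+W(Z))$.

The proof is in the Appendix. By (a) and Lemma 1(a), every point of an edge at or below a node $u$ is within $\omega(u)$ of $c(u)$.

Each node has a *tape*, which is a half-open real interval. The tape of an edge $e\in Y$ has length $|e|/\lambda$ and is mapped linearly onto $e$. Other edges have empty tapes. The tape of a hub $h$ with children $u_1,\dots,u_a$ is the concatenation
$$\mathrm{tape}(u_1),\ \mathrm{gap}_1,\ \dots,\ \mathrm{tape}(u_a),\ \mathrm{gap}_a .$$
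For $b<a$, the length of $\mathrm{gap}_b$ is $\omega(u_b)+d(c(u_b),c(u_{b+1}))+\omega(u_{b+1})$. The last gap has length $W_h$. The gaps will pay for walking.

The hub $h$ *owns* its gaps and the tapes of those children that are edges. Let $m_h\ge W_h$ be the length that it owns, and put $M_h=m_h+W_h$. The extra term $W_h$ will pay for rounding. By Lemma 5(c),
$$\sum_hM_h=O\big(|\Gamma|+W(Z)+|Y|/\lambda\big)=O(\Lambda W(Z)). \tag{5}$$

### 3.2 Choosing the Robots

Robot $i$ *serves* a hub $H$ if $H$ has level $\ell_i$ and $d(o_i,c(H))\le9W_i$. It *sees* a hub $h$ if it serves $h$ or an ancestor of $h$. The hubs served by one robot have disjoint subtrees. By Lemma 5(a) and (b), robot $i$ sees the parent of every edge in $Y\cap N_i$.

For $S\subseteq Z$, let $\deg_S(h)$ be the number of robots in $S$ that see $h$, and put
$$\varphi(S)=\sum_hM_h\min\{k,\deg_S(h)\},\qquad B=\lfloor\varphi(Z)/W(Z)\rfloor+1 .$$
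By (5), $B=O(k\Lambda)$. Let $A$ minimize $\varphi(S)-BW(S)$. This function is submodular, so $A$ can be found in polynomial time. The function is zero at $\emptyset$ and negative at $Z$, so $A\ne\emptyset$. Put $k_h=\min\{k,\deg_A(h)\}$.

Consider a flow network with the following arcs:

- from the source to each $i\in A$, with capacity $BW_i$;
- from $i$ to each hub $h$ that it sees, with capacity $M_h$;
- from each hub $h$ to the sink, with capacity $kM_h$.

The cheapest cut with exactly the robots $S\subseteq A$ on the source side has capacity $BW(A\setminus S)+\varphi(S)$. This is at least $\varphi(A)$ by the choice of $A$. No hub $h$ can receive more than $k_hM_h$, so a maximum flow $x$ satisfies
$$0\le x_{ih}\le M_h,\qquad\sum_ix_{ih}=k_hM_h,\qquad\sum_hx_{ih}\le BW_i. \tag{6}$$

Write $h\preceq H$ if $h$ is $H$ or a hub below it. When $i\in A$ serves $H$, put $y_{iH}=\sum_{h\preceq H}x_{ih}$. The pair $(i,H)$ is *large* if $y_{iH}\ge W_H$, and *small* otherwise. Let $\beta_H$ be the sum of $y_{iH}$ over the small pairs at $H$.

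The numbers $y_{iH}/W_H$ on small pairs form a fractional bipartite assignment. By integrality of flows, we can select exactly $\lfloor\beta_H/W_H\rfloor$ distinct small pairs at each $H$, with at most $B$ selected pairs for each robot.

Give each large pair the *quota* $y_{iH}$, and each selected small pair the quota $W_H$. Every quota of robot $i$ is at least $W_i$, and its quotas sum to at most $2BW_i$.

### 3.3 Constructing the Trips

Every tape point $z$ has a counter $\kappa(z)$. Initially it equals $k_h$, where $h$ is the owner of $z$.

> **Procedure `Allocate`**
>
> Process each hub $H$ after all hubs below it. The robots with a quota at $H$ act one at a time, with large pairs first. A robot with quota $y$ does the following.
>
> 1. It takes length $y$ from the points of $\mathrm{tape}(H)$ with positive counters, or all these points if their length is less than $y$. It prefers larger counters, and breaks ties from left to right.
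> 2. It decreases the counters of the points taken by one.
> 3. It searches the corresponding points of $Y$.

Each action creates at most one new breakpoint of the counters, so the procedure takes polynomial time. No robot takes the same point twice.

**Lemma 6.** All counters end at zero. Moreover, once the processing of a hub $h$ has begun:

- (i) if $h$ owns $z$, and $z'\in\mathrm{tape}(h)$ lies to the left of $z$, then $\kappa(z')\le\kappa(z)$;
- (ii) the counters of any two points owned by $h$ differ by at most one.

*Proof.* The preference rule preserves (i) and (ii), both at $h$ and at its ancestors. So it suffices to check them when the processing of $h$ begins.

We compare the procedure with the flow (6). Give each hub $h$ a fractional counter $\kappa_h^*$, initially $k_h$. To *discharge* a pair $(i,H)$, decrease $\kappa^*_h$ by $x_{ih}/M_h$ for every $h\preceq H$. Discharge a large pair when it acts. Discharge all small pairs at $H$, selected or not, when the processing of $H$ ends.

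For a hub $H$ and an integer $t\ge0$, put
$$R_t=\int_{\mathrm{tape}(H)}(\kappa(z)-t)^+\,dz,\qquad R_t^*=\sum_{h\preceq H}M_h(\kappa_h^*-t)^+ .$$
We prove by induction that $R_t\le R^*_t$ for all $t$ when the processing of $H$ ends.

*Before the first action.* For $h\preceq H$, the undischarged flow into $h$ comes only from robots that see $H$. By (6), $\kappa^*_h\le k_H$. Add the inequalities for the children of $H$ and the terms for the part owned by $H$. This gives $R_t=0$ for $t\ge k_H$, and $R_t+W_H\le R_t^*$ for $t<k_H$.

In particular, all counters on $\mathrm{tape}(H)$ are at most $k_H$, while the points owned by $H$ have counter exactly $k_H$. So (i) and (ii) hold for $H$. We also have
$$\text{for every }t,\qquad R_t=0\quad\text{or}\quad R_t+W_H\le R^*_t. \tag{7}$$

*Large pairs.* The set $\{\kappa>t\}$ has length $R_t-R_{t+1}$. So an action with quota $y$ replaces $R_t$ by
$$\max\{R_t-y,\ R_{t+1}\}.$$
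The corresponding discharge removes a total amount $y$ and lowers each $\kappa_h^*$ by at most one. So the new $R^*_t$ is at least $\max\{R^*_t-y,R^*_{t+1}\}$. Hence (7) is preserved.

*Small pairs.* If $R_{t+1}>0$, then some counter is at least $t+2$. By (i) and (ii), all points owned by $H$ then have counters at least $t+1$. Thus $R_t-R_{t+1}\ge m_H\ge W_H$. It follows that an action with quota $W_H$ always replaces $R_t$ by $(R_t-W_H)^+$.

The selected small pairs therefore bring $R_t$ to zero or decrease it by more than $\beta_H-W_H$. Discharging the small pairs decreases $R_t^*$ by at most $\beta_H$. By (7), we end with $R_t\le R_t^*$.

After a root has been processed, all flow into its subtree is discharged. Thus $R_0\le R_0^*=0$. ∎

**Lemma 7.** Robot $i$ can carry out an action with quota $y$ in a trip of duration $O(yT/W_i)$.

*Proof.* Consider the counters just before the action, which takes place at a hub $H$. The set taken is a union of at most two sets of the form
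$$Q=\{z\in\mathrm{tape}(H):\ \kappa(z)\ge t,\ z<z_0\}.$$
Each has length at most $y$. The robot handles them separately, from left to right.

By Lemma 6(i), $Q$ meets the tape of each edge in an interval. Consider two consecutive nonempty intervals of this kind, and let $h$ be the lowest hub above both edges. They lie in the tapes of children $u_b$ and $u_{b'}$ of $h$, with $b<b'$.

By Lemma 6(i), $Q$ contains all the gaps $\mathrm{gap}_b,\dots,\mathrm{gap}_{b'-1}$ of $h$. Their total length is at least
$$\omega(u_b)+d\big(c(u_b),c(u_{b'})\big)+\omega(u_{b'}),$$
which bounds the walk between the two intervals. Different consecutive pairs use disjoint gaps, so these walks have total length at most $y$.

Every point of an edge below $H$ is within $18W_i$ of $o_i$. To handle $Q$, the robot therefore walks at most $y+36W_i\le37y$ and searches at most $\lambda y$. By (1), this takes time $O(yT/W_i)$. ∎

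*Proof of Lemma 3.* By Lemma 7, the actions of each robot of $A$ take total time $O(BT)=O(k\Lambda T)$.

Let $i\in A$ and $e\in Y\cap N_i$, and let $h$ be the parent of $e$. Robot $i$ sees $h$. By Lemma 6, each point of $e$ is searched by $k_h$ different robots of $A$, all of which see $h$.

If $k_h=k$, then $e$ is complete. Otherwise $k_h=\deg_A(h)$, so every robot of $A$ that sees $h$ searches all of $e$. In both cases $e$ is settled for $i$. ∎

## 4 The Online Search Algorithm

`Rake` returns every robot to its start, so the standard doubling method applies.

**Theorem 2.** For the Online Network Beachcombers' Problem, an $O((f+1)\log^2(2\rho))$-competitive schedule can be computed in polynomial time.

*Proof.* Put $T_0=|E_1|/\sum_is_i$. In phase $a=0,1,\dots$, run `Rake`$(2^aT_0)$ on each set $E_t$. Execute the schedule for the largest accepted index, if there is one. Stop once $E_p$ has been searched.

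Phase $a$ lasts $O(kD^2\,2^aT_0)$. The set $E_t$ is complete after the first phase with $2^aT_0>T_{\rm opt}(E_t)$. Summing the geometric series gives the bound. ∎

## 5 Robots with a Common Starting Point

In [1] the robots start together and search the whole domain. Under these two assumptions the ratio need not depend on $f$ or $\rho$.

**Theorem 3.** If all robots start at one vertex $o$ and every edge is a target, then the Network Beachcombers' Problem has a polynomial-time 40-approximation.

*Proof.* Take a shortest-path tree rooted at $o$. Cut every other edge at its point farthest from $o$, and attach the two pieces to its endpoints. This unfolds $G$ into a tree in which depth equals distance from $o$.

Fix $T$ and put $L_j=2^{j-1}T\min_iw_i$. For $j\ge1$, cut the tree at every point of depth $L_j$ that has a descendant of depth at least $3L_j/2$. The part containing $o$ is *zone* $0$, and the parts hanging from depth $L_j$ form zone $j$. All points of zone $j$ have depth at most $3L_j$. For $j\ge1$, they have depth at least $L_j$, and each part has length at least $L_j/2$.

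Let $V_j$ be the length of zone $j$. If $T$ is feasible, then the lengths $y_{ij}$ searched by robot $i$ in zone $j$ satisfy
$$0\le y_{ij}\le V_j,\qquad\sum_iy_{ij}\ge kV_j,\qquad\sum_jy_{ij}\le s_iT,\qquad y_{ij}=0\ \text{ if }L_j>w_iT .$$
A solution of this system can be found by a flow computation.

Lay zone $j$ around a circle of length $V_j$, part after part, with each part in depth-first order. Give the robots consecutive arcs of lengths $y_{ij}$. Every point is then assigned to at least $k$ different robots.

An arc of length $y$ consists of at most $2y/L_j+2$ depth-first intervals. Each such interval, together with the path from $o$ to its first point, is connected. So the arc can be toured from $o$ with length at most
$$2y+6L_j(2y/L_j+2)=14y+12L_j .$$
Robot $i$ thus walks at most $14s_iT+24w_iT<38w_iT$ and searches at most $s_iT$. It finishes by time $39T$.

Start with $T=|G|/\sum_is_i$, and multiply $T$ by $40/39$ until the system is solvable. The resulting schedule lasts at most $40\,T_{\rm opt}$. ∎

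## 6 Conclusion and Open Problems

On any known network and from any starting positions, two-speed robots can be scheduled within a factor $O((f+1)\log^2(2\rho))$ of the optimum. We have not optimized the hidden constant, which is large.

We have not removed the dependence on $f$ and $\rho$ in general, and we have not shown that it is necessary. The main open question is whether an absolute constant is possible for scattered robots. It would also be interesting to treat networks that the robots must discover as they walk.

## A Appendix: Proof of Lemma 5

We create hubs level by level, and pay for each connection with the weight of nodes that receive a parent at that moment. A node receives a parent only once, so the total cost does not depend on the number of levels. We may assume that $\Gamma$ has an edge.

**The invariant.** A node is *free* if it has no parent. Initially the free nodes are the edges of $\Gamma$. Two nodes *touch* if they share a vertex.

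Given a set of nodes and an integer $j$, keep only the edges and the hubs of level less than $j$. The components of these nodes under touching are the *$j$-blocks* of the set. The diameter of a block is the largest distance $d$ between two of its vertices. Let $\Delta$ be the diameter of $\Gamma$ in the same sense. We maintain:

$$\text{every $j$-block of the free nodes has diameter at least }\min\{16^j,\Delta\}. \tag{8}$$

Initially the only block is $\Gamma$, so (8) holds.

There is one stage for each level $\ell$ occurring in $Z$, in increasing order. In this stage let $W=16^\ell$, let $n_\ell$ be the number of robots of level $\ell$ in $Z$, and let $O$ be the set of their starting vertices.

During the stage we mark some free nodes as *captured*. They receive parents at its end. Let $S$ consist of $O$, the endpoints of the captured edges and the centres of the captured hubs. We maintain an auxiliary graph $F$ containing $S$, with lengths given by $d$, in which every component meets $O$. Initially $F$ has vertex set $O$ and no edges.

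**Capturing a node.** Let $x$ be a vertex of an uncaptured free node $u$, and put $\delta=d(x,S)\le\Delta$. The operation $\mathrm{Capture}(u,x)$ chooses a chain of touching nodes that begins with $u$.

If $\delta\le2\omega(u)$, the chain is $u$ alone.

Otherwise choose $j$ with $16^j\le\delta/2<16^{j+1}$. Since $\omega(u)<16^{j+1}$, the node $u$ is an edge or a hub of level less than $j$. By (8), its $j$-block among the free nodes has a vertex at distance at least $16^j/2$ from $x$. Within this block, take a chain with the fewest nodes from $u$ to a node with such a vertex.

Every node of this chain has a vertex at distance less than $16^j/2$ from $x$. If one of them were already captured, that vertex would be within $16^j/2$ of $S$, by part (a) for earlier hubs. This would give $\delta<16^j$, a contradiction. So the chain is uncaptured. The diameter of a node is at most its weight, so the chain has weight at least $16^j/2>\delta/64$.

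In either case, capture the whole chain. Add to $F$:

- a link from $x$ to the nearest vertex of the previous set $S$;
- every edge in the chain;
- for every hub in the chain, links from its centre to the at most two vertices at which the chain enters and leaves it.

The length $|F|$ grows by at most $\delta$ plus the weight of the chain. Hence $|F|$ is at most 65 times the weight captured in the stage.

**Step 1: capture the ranges.** While some uncaptured free node $u$ has a vertex $x$ within $W$ of $O$, call $\mathrm{Capture}(u,x)$.

Here $\delta\le W$, so every captured node has a vertex within $2W$ of $O$. Its weight is at most $W$, by Lemma 1(a) if it is an edge and by its lower level if it is a hub. Thus all captured vertices are within $3W$ of $O$.

**Step 2: capture the small blocks.** Let $j$ run upward through the integers from the lowest level in $Z$ to $\ell$. Consider each $j$-block $K$ of the uncaptured free nodes whose diameter is less than $\min\{16^j,\Delta\}$. Call $\mathrm{Capture}$ on its nodes until all of them are captured.

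We check that these calls stay inside $K$. By (8), $K$ is a proper part of a $j$-block of all the free nodes. So it touches a captured edge or a captured hub of level less than $j$. Every vertex of $K$ is therefore at distance less than $\frac32\cdot16^j$ from $S$. Each call then takes $u$ alone or uses an index at most $j$. Its chain consists of uncaptured edges and hubs of level less than $j$, and so lies in $K$.

Different $j$-blocks do not touch. Hence every vertex of $K$ is within $16^j$ of a vertex captured before index $j$ was treated. After Step 2, all captured vertices are within
$$3W+\sum_{j\le\ell}16^j<5W$$
of $O$. In particular, every captured node has weight at most $W$.

**Step 3: form the hubs.** Double the edges of $F$ and take an Euler tour of each component. Place every captured node at one occurrence of its centre. Cut the tours into at most $2|F|/W+n_\ell$ arcs of length at most $W$.

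For each arc that carries a node, choose one such node. Choose a robot of level $\ell$ that starts within $5W$ of one of that node's vertices. Make all nodes on the arc children of this robot's hub. Hubs without children are not created.

The centres of the children lie within $7W$ of the hub's centre, and their vertices lie within $8W$. This proves (a). Step 1 gives (b).

**Restoring the invariant.** In Step 2, a block removed at a later index is a union of whole blocks of any earlier index. So no small $j$-block reappears after $j$ has been treated. The new hubs belong to no $j$-block with $j\le\ell$. Thus (8) holds for all treated indices.

For smaller $j$, the blocks are the same as for the lowest level, and the requirement is weaker. For $j>\ell$, all free nodes form one block of diameter $\Delta$. So (8) holds for all $j$.

**The cost.** Order the children of each hub arc by arc. The distances between consecutive centres on the same arc sum to at most $2|F|$. Each jump between two arcs of the same hub has length at most $14W$, so the jumps sum to at most $28|F|+14Wn_\ell$.

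The cost of the stage is therefore at most a constant times the weight captured, plus $14Wn_\ell$. Every node is captured at most once, and all nodes together weigh at most $|\Gamma|+16W(Z)$. Summing over the stages proves (c).

Every call of $\mathrm{Capture}$ captures a new node, and the range of levels is polynomial in the input size. So the construction takes polynomial time. ∎
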